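# On the necessity of differential passivity in freely wired circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential passivity is a sufficient condition for the incremental stability of an interconnection. The paper proves a converse in which no supply rate is prescribed. Copies of causal, time-invariant, uniformly Lipschitz components with floating ports are connected by wires in every possible way, with sources at every port. The incremental gains of these circuits have a common bound if and only if the components are strictly differentially passive with one common scalar multiplier. The multiplier is linear and time-invariant, and possibly noncausal. For a class of contracting state-space models whose circuits respond causally, it reduces to two rational filters, and a possibly nonsmooth differential storage exists. The main tool is a converse to Tellegen's theorem, which builds a graph from prescribed voltages and currents.

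## 1. Introduction

Dissipativity (Willems, 1972) certifies a network one component at a time. Each component satisfies an inequality with a supply rate, and the supplies cancel at the interconnection. Forni and Sepulchre (2013) and van der Schaft (2013) carried this argument to the variational equations, where it certifies incremental properties. Its basic instance is the differential passivity theorem, built on the supply $\delta v^T\delta i$.

That supply excludes elementary devices, such as a resistor in parallel with a nonlinear capacitor. Forni and Sepulchre (2013) recover this example through a state-dependent supply rate, and their framework also admits nonquadratic supplies. The price is paid at the interconnection, where they use state feedback to match the supplies. The scope of differential passivity is examined further in Forni et al. (2013) and Sepulchre et al. (2022). These works lead to a basic question. Can a family of nonlinear components behave well under every interconnection for a reason other than differential passivity?

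Known converse theorems do not decide the question. Colgate and Hogan (1988) and Khong and van der Schaft (2018) deduce passivity from stability against all passive environments, so the supply rate is already in the hypothesis. The same holds for the norm-bounded uncertainties of Megretski and Treil (1993) and Shamma (1994). Jokić and Nakić (2020) and Ringh et al. (2022) do derive supplies or multipliers, for acyclic networks and for feedback loops respectively, but only for linear time-invariant systems.

The present paper assumes no supply rate and uses no auxiliary devices. A circuit contains copies of the given components, wires, and independent sources at each port. The ports are floating and all graphs are allowed. In this setting we prove the following.

- Every family of continuous supplies that is compatible with all wirings is dominated by one bilinear form, independent of the component and of its state (Theorem 2).
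- A common bound on the incremental gains of all circuits is equivalent to strict differential passivity with a common multiplier. Inequalities on single components give the best bound exactly. Under fading memory, a common robustness margin is also equivalent (Theorem 3).
- For finitely many contracting models $\dot x=f(x)+Bv$, $i=Cx+Dv$ with $D+D^T>0$, a common gain bound and causality yield rational filters and differential storages (Theorem 4).
- If a component can be freely wired with arbitrarily sharp diodes, no multiplier is needed (Theorem 5).

The new ingredient is Theorem 1, a converse to the quasi-power form of Tellegen's theorem (Penfield et al., 1970). Its proof uses the differentiation formula for box splines (de Boor et al., 1993). Its statement is close in spirit to the dissection invariants of Dehn (1903) and to the construction of surfaces with prescribed tangent planes by Burago and Ivanov (2004). The other tools are classical: convex separation, the destabilizing perturbations of Shamma (1994), homotopy (Megretski and Rantzer, 1997), factorization of multipliers (Desoer and Vidyasagar, 1975), and the available storage of Willems (1972).

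Section 2 introduces components and circuits. Supplies and differential passivity are studied in Sections 3 and 4. Section 5 contains examples. The proofs are collected in the appendix.

**Notation.** $L_2$ is the space of real square-integrable signals on $\mathbb R$. On $L_2^n$, $\langle\cdot,\cdot\rangle$ is the inner product, $\|\cdot\|$ the norm, and $\sigma_t$ the delay by $t$. An operator is *causal* if inputs that agree up to a given time have outputs that agree up to that time. An operator $F$ is *strongly monotone* if $\langle z-z',F(z)-F(z')\rangle\ge\varepsilon\|z-z'\|^2$ for some $\varepsilon>0$. A *multiplier* $M$ is a bounded linear operator on $L_2$ that commutes with delays. It multiplies Fourier transforms by a bounded symbol $m$, with $m(-\omega)=\overline{m(\omega)}$. Multipliers and scalar filters act entrywise on vectors.

## 2. Components, displacements, and circuits

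**Definition 1.** A *component* with $p$ ports is a causal, time-invariant, Lipschitz operator $Y:L_2^p\to L_2^p$ from voltages $v$ to currents $i$, for which the limit
$$
\delta i=DY(v)[\delta v]:=\lim_{s\downarrow0}\frac{Y(v+s\,\delta v)-Y(v)}{s}
$$
exists weakly for all $v,\delta v$. A *library* is a nonempty family of components with a common Lipschitz constant $\ell$. ⌟

The pair $(\delta v,\delta i)$ is a *displacement* along the trajectory $w=(v,Y(v))$. The difference $\Delta w=(\Delta v,\Delta i)$ of two trajectories is an *increment*. A component has *fading memory* if, for all $v,v'$,
$$
\lim_{t\to+\infty}\|Y(v+\sigma_tv')-Y(v)-\sigma_tY(v')\|=0. \tag{1}
$$

Graphs are finite and directed. Parallel branches and self-loops are allowed. A *Kirchhoff pair* $k$ assigns a voltage and a current to each branch, so that the voltages are differences of node potentials and the currents balance at each node.

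A *circuit* consists of finitely many copies $Y_c$ of components of the library, together with a graph whose branches are their ports. The ports are *floating*, meaning that each may join any two nodes. Each port has a voltage source in series and a current source in parallel, collected in $u=(a,b)$. A *solution* is a pair $(w,u)$ of square-integrable signals such that
$$
i_c=Y_c(v_c)\ \text{ for each } c,\qquad w=k+u\ \text{ for a Kirchhoff pair } k. \tag{2}
$$

The *incremental gain* of the circuit is the least $\gamma\in[0,\infty]$ such that $\|w-w'\|\le\gamma\|u-u'\|$ for any two solutions. The sources can impose any trajectories on the components. Hence the gain is at most $\gamma$ if and only if
$$
\|\Delta w\|\le\gamma\|\Delta w-k\| \tag{3}
$$
for every choice $\Delta w=(\Delta w_c)$ of increments and every Kirchhoff pair $k$.

A *$\rho$-perturbation* of the circuit replaces the last equation of (2) by $w=k+u+\Lambda w$. Here $\Lambda=\operatorname{diag}(\Lambda_c)$, and each $\Lambda_c$ is a causal linear operator on the signals of the copy $c$, possibly time-varying, of norm at most $\rho$.

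## 3. Supplies compatible with wiring

In this section voltages and currents belong to arbitrary real normed spaces $\mathcal V$ and $\mathcal I$. A *port vector* is a finite list $k=((v_r,i_r))_{r}$ of elements of $\mathcal V\times\mathcal I$. A finite collection of port vectors *can be wired* if its entries, counted with multiplicity, are exactly the branch values of a Kirchhoff pair on some graph.

Define $\Theta(k):=\sum_r v_r\otimes i_r$ in the algebraic tensor product $\mathcal V\otimes\mathcal I$. For a Kirchhoff pair with node potentials $\varphi_n$,
$$
\Theta(k)=\sum_n\varphi_n\otimes(\text{net current leaving node } n)=0. \tag{4}
$$
This is Tellegen's theorem. It says that $\beta(k):=\sum_r\beta(v_r,i_r)$ vanishes for every bilinear form $\beta$. The computation uses only additivity, so it also holds for the tensor product $\otimes_{\mathbb Q}$ over the rationals. Once repetition is allowed, there is no other obstruction to wiring.

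**Theorem 1.**

(a) Let $k$ be a port vector. For some integer $L\ge1$, $L$ copies of $k$ can be wired if and only if $\sum_r v_r\otimes_{\mathbb Q}i_r=0$.

(b) Let $k_1,\dots,k_n$ be port vectors with $\sum_j\lambda_j\Theta(k_j)=0$ for some real $\lambda_j>0$. Then there are port vectors $k_j'$ and rationals $\lambda_j'>0$, arbitrarily close to $k_j$ and $\lambda_j$, and an integer $L\ge 1$, such that the collection containing $L\lambda_j'$ copies of each $k'_j$ can be wired. ⌟

The interconnection step of a dissipativity argument needs the supplies to have a nonpositive sum. We take this requirement as a definition.

**Definition 2.** Let $\mathcal Q$ be a nonempty family of continuous real functions, each defined on the port vectors of some given length. The family is *compatible with wiring* if $\sum_jQ_j(k_j)\le0$ whenever $Q_1,\dots,Q_n\in\mathcal Q$ and the collection $k_1,\dots,k_n$ can be wired. ⌟

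**Theorem 2.** A family $\mathcal Q$ is compatible with wiring if and only if there is a bounded bilinear form $\beta$ on $\mathcal V\times\mathcal I$ such that
$$
Q(k)\le\beta(k)\quad\text{for all } Q\in\mathcal Q \text{ and all } k. \tag{5}
$$
If $\mathcal V=\mathcal I=L_2$ and $\mathcal Q$ is invariant under all $\sigma_t$, one can take $\beta(v,i)=\langle v,Mi\rangle$ for a multiplier $M$. ⌟

**Remark 1.** Integrated along a trajectory, a state-dependent differential supply rate gives a function of the port displacement. Different trajectories give a family $\mathcal Q$. If this family is continuous and compatible with wiring, then (5) replaces it by a single supply that does not depend on the trajectory. Supplies that are homogeneous of degree $r\neq2$ contribute nothing, because $s^rQ(k)\le s^2\beta(k)$ for all $s>0$ forces $Q\le0$. ⌟

## 4. Differential passivity

**Definition 3.** A library is *strictly differentially passive with multiplier $M$* if there is $\varepsilon>0$ such that every displacement of every component satisfies
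$$
\langle\delta v,M\delta i\rangle\ge\varepsilon\|\delta v\|^2. \tag{6}
$$
⌟

The function $s\mapsto\langle\Delta v,MY(v+s\Delta v)\rangle$ is Lipschitz, and (6) bounds its right derivative from below. Thus (6) is equivalent to
$$
\langle\Delta v,M\Delta i\rangle\ge\varepsilon\|\Delta v\|^2\quad\text{for every increment.} \tag{7}
$$

We can now state the main result.

**Theorem 3.** For any library, the following are equivalent.

(i) The incremental gains of all circuits have a common finite bound.

(ii) The library is strictly differentially passive with some multiplier.

If the components have fading memory, these are also equivalent to:

(iii) There is $\rho>0$ such that every $\rho$-perturbation of every circuit has finite incremental gain.

A number $\gamma$ is a common bound in (i) if and only if some multiplier $M$ satisfies
$$
\|\Delta w\|^2-\gamma^2\|\Delta u\|^2\le\langle\Delta v-\Delta a,\;M(\Delta i-\Delta b)\rangle \tag{8}
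$$
for every increment $\Delta w$ of every component and every $\Delta u=(\Delta a,\Delta b)$.

Under (ii), each circuit has exactly one solution for each source. If, in addition, some component has a causal inverse, this solution depends causally on the source. ⌟

The gain in (iii) may depend on the circuit and on the perturbation. Example 2 below shows that (iii) cannot be weakened to $\rho=0$.

To pass from (6) to a dissipation inequality on the tangent bundle, consider components of the form
$$
\dot x=f(x)+Bv,\qquad i=Cx+Dv. \tag{9}
$$

**Assumption 1.** The map $f$ is $C^1$ with bounded Jacobian, $f(0)=0$, and $D+D^T>0$. There are $c,\lambda>0$ such that, along every solution of (9), the transition matrix of $\dot{\delta x}=\partial_xf(x)\delta x$ satisfies $|\Phi(t,s)|\le ce^{-\lambda(t-s)}$ for $t\ge s$. ⌟

The response of (9) from rest extends by continuity to a component, which has fading memory by exponential contraction.

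A *filter* is a scalar real-rational transfer function that is proper and stable and has a proper and stable inverse. Given filters $N_1,N_2$, the *filtered component* has input $\tilde v=N_1v$ and output $\tilde i=N_2i$. Its state $\xi$ collects $x$ and the states of minimal realizations of $N_1^{-1}$ and $N_2$ at each port.

**Theorem 4.** For a finite library of components (9) satisfying Assumption 1, the following are equivalent.

(a) Every circuit has a unique solution for each source, depending causally on the source, and the incremental gains have a common bound.

(b) There are filters $N_1,N_2$ and constants $\varepsilon,c_1,c_2>0$, common to the library, with the following property. Each filtered component has a storage $S(\xi,\delta\xi)$, defined for all $\xi$ reachable from $0$ and all $\delta\xi$, such that $S(\xi,\cdot)^{1/2}$ is a norm, $c_1|\delta\xi|^2\le S\le c_2|\delta\xi|^2$, and
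$$
S(\xi(t),\delta\xi(t))-S(\xi(0),\delta\xi(0))\le\int_0^t\Big(\delta\tilde v^T\delta\tilde i-\varepsilon|\delta\xi|^2-\varepsilon|\delta\tilde v|^2\Big)d\tau \tag{10}
$$
along all displacements of solutions that start from a reachable state. ⌟

Inequality (10) is strict uniform differential passivity in the sense of Forni and Sepulchre (2013), except that the storage is not claimed to be smooth or strictly convex.

The multiplier can be removed when the library contains sharp diodes. For $\kappa>1$, let $Y_\kappa$ be the memoryless one-port $i=\max(v,\kappa v)$.

**Theorem 5.** If the library $\{Y,Y_\kappa\}$ satisfies (i), then every displacement of $Y$ satisfies
$$
\langle\delta v,\delta i\rangle\ge-24\,\kappa^{-1/2}\|\delta v\|\,\|\delta i\|.
$$
If (i) holds for each $\kappa$, with a bound that may depend on $\kappa$, then $\int_{-\infty}^t\delta v^T\delta i\,d\tau\ge0$ for every displacement of $Y$ and every $t$. ⌟

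## 5. Examples of electrical circuits

The first example exchanges a state-dependent supply for a filter. The second shows why Theorem 3 needs a common bound or a common margin.

**Example 1 (Nonlinear RC cell).** Consider the circuit of Forni and Sepulchre (2013, Section 5), written as
$$
i=\dot q+v/R,\qquad q=g(v),
$$
where $g\in C^2$, $g(0)=0$, and $0<c_-\le g'\le c_+$. Put $c(t):=g'(v(t))$. For smooth $v$ and smooth compactly supported $\delta v$,
$$
\int\delta v\,\delta i\,dt=\int\Big(\frac1R+\frac{\dot c}{2}\Big)\delta v^2\,dt .
$$
If $g$ is nonlinear, a fast input makes $\dot c<-2/R$ on some interval, so the integral can be negative. The cited paper therefore uses the supply $c(t)\,\delta v\,\delta i$. Such supplies do not cancel when two cells with different values of $c$ are wired together.

Use instead the filtered current
$$
\tilde i:=(s+\alpha)^{-1}i=q+(s+\alpha)^{-1}(v/R-\alpha q),\qquad\alpha>0 .
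$$
It obeys Kirchhoff's current law, and $v\mapsto\tilde i$ is a component. Let $z\in L_2$ solve $\alpha z-\dot z=\delta v$. Then $\langle z,\delta v\rangle=\alpha\|z\|^2$, so
$$
\begin{aligned}
\langle\delta v,\delta\tilde i\rangle
&=\langle\delta v,\delta q\rangle+\frac{\alpha}{R}\|z\|^2-\alpha\langle z,\delta q\rangle\\
&\ge\langle\delta v,\delta q\rangle-\frac{\alpha R}{4}\|\delta q\|^2
\;\ge\;c_-\Big(1-\frac{\alpha Rc_+}{4}\Big)\|\delta v\|^2
\end{aligned}
$$
whenever $\alpha Rc_+<4$. The component then has a causal inverse, by Lemma 1 in the appendix.

One value of $\alpha$ serves all cells whose resistances and slopes lie in fixed compact positive intervals. By Theorem 3, all networks of such cells respond causally and have a common bound on their incremental gains, when currents and current sources are measured through $(s+\alpha)^{-1}$. ⌟

**Example 2 (Finite gains without a multiplier).** Take two linear resistors with conductances $1$ and $\theta=-\pi$. In any circuit, the determinant of the reduced nodal matrix is a polynomial in $\theta$ with integer coefficients, and it is positive at $\theta=1$. Since $\pi$ is transcendental, it does not vanish at $-\pi$. Every circuit therefore has finite gain. Yet (6) would require both $\operatorname{Re}m>0$ and $\operatorname{Re}m<0$. ⌟

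## 6. Conclusions

For components with floating ports that may be wired on any graph and driven at every port, differential passivity with a common multiplier is necessary as well as sufficient for a common incremental gain bound. State-dependent and nonquadratic supplies cannot enlarge the class of such libraries. Memory in the supply can, as the nonlinear RC cell illustrates.

The argument uses the freedom of wiring in an essential way, and other supplies may remain useful on restricted classes of graphs. Smoothness of the storage, and rational multipliers beyond the class (9), are left open.

## Appendix A. Proofs

***Proof of Theorem 1.*** (a) Necessity is (4) over $\mathbb Q$.

For sufficiency, let $k$ have $N$ entries. The additive group generated by $v_1,\dots,v_N$ is finitely generated and torsion free. It therefore has a basis $e_1,\dots,e_d$, which is linearly independent over $\mathbb Q$. For $z\in\mathbb Z^d$ put $\varphi(z):=\sum_mz_me_m$, and write $v_r=\varphi(n_r)$ with $n_r\in\mathbb Z^d$. The hypothesis says that $\sum_r(n_r)_m\,i_r=0$ for each $m$. Hence
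$$
\sum_r(n_r^Ty)\,i_r=0\quad\text{for every } y\in\mathbb R^d. \tag{A.1}
$$
If $d=0$, make every branch a self-loop. Assume from now on that $d\ge1$.

Let $\psi_0$ be the convolution of three copies of the indicator of $[0,1]$, and put $\psi(x):=\prod_m\psi_0(x_m)$. The function $\psi$ is nonnegative, $C^1$, and compactly supported. It satisfies $\sum_{z\in\mathbb Z^d}\psi(z-x)=1$ for all $x$. On each unit cube of the lattice it is a polynomial with rational coefficients. Define
$$
\chi(x):=\int_{[0,1]^N}\psi\Big(x-\sum_jt_jn_j\Big)dt,\qquad
\chi_r(x):=\int_{[0,1]^{N}}\psi\Big(x-\sum_{j\ne r}t_jn_j\Big)dt .
$$
The fundamental theorem of calculus in the variable $t_r$ gives
$$
n_r^T\nabla\chi(x)=\chi_r(x)-\chi_r(x-n_r). \tag{A.2}
$$

The numbers $\chi_r(z)$, $z\in\mathbb Z^d$, are nonnegative, finitely many are nonzero, and $\sum_z\chi_r(z)=1$. They are rational, being sums of integrals of rational polynomials over rational polytopes. Let $L$ be a common denominator.

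Give the node $z\in\mathbb Z^d$ the potential $\varphi(z)$. For each $r$ and $z$, draw $L\chi_r(z)$ branches from $z+n_r$ to $z$, each carrying the current $i_r$, and discard the unused nodes. The graph is finite. It has exactly $L$ branches of type $r$, all with voltage $v_r$. By (A.2) and (A.1), the net current entering the node $z$ is
$$
L\sum_r\big(\chi_r(z)-\chi_r(z-n_r)\big)\,i_r=L\sum_r\big(n_r^T\nabla\chi(z)\big)\,i_r=0 .
$$

(b) List the entries of all the $k_j$ as $(v_r,i_r)$. Let $W$ be the diagonal matrix that gives each entry the weight $\lambda_j$ of its port vector. Choose a real basis $e_1,\dots,e_d$ of the span of the $v_r$, and write $v_r=\sum_mA_{mr}e_m$. The matrix $A$ has full row rank, and the hypothesis reads $AW\mathbf i=0$, where $\mathbf i$ is the column of currents.

Take rational $A'$ and $\lambda_j'$ close to $A$ and $\lambda_j$, with corresponding matrix $W'$. Put $v_r':=\sum_mA'_{mr}e_m$ and $\mathbf i':=P'\mathbf i$, where $P'$ is the orthogonal projector onto $\ker A'W'$. Since the row rank is full, $P'$ depends continuously on $A'W'$. Thus $\mathbf i'$ is as close to $\mathbf i$ as desired. Moreover $\sum_rW'_{rr}\,v_r'\otimes_{\mathbb Q}i_r'=0$. Clear the denominators of the $\lambda'_j$, repeat each $k_j'$ accordingly, and apply (a). □

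***Proof of Theorem 2.*** Sufficiency follows from (4).

Suppose that $\mathcal Q$ is compatible with wiring. By Theorem 1(b) and continuity, for all $\lambda_j>0$ and $Q_j\in\mathcal Q$,
$$
\sum_j\lambda_j\Theta(k_j)=0\quad\Longrightarrow\quad\sum_j\lambda_jQ_j(k_j)\le0. \tag{A.3}
$$
For $\tau\in\mathcal V\otimes\mathcal I$, define
$$
p(\tau):=\inf\Big\{-\sum_j\lambda_jQ_j(k_j)\;:\;\sum_j\lambda_j\Theta(k_j)=\tau,\ \lambda_j>0,\ Q_j\in\mathcal Q\Big\},
$$
where the sums are finite and possibly empty. Every $\tau$ has such a representation, using port vectors with a single nonzero entry. Hence $p<+\infty$. The function $p$ is subadditive and positively homogeneous, and $p(0)=0$ by (A.3). Combining representations of $\tau$ and $-\tau$ shows that $p>-\infty$.

The Hahn–Banach theorem gives a linear functional $h\le p$. Then $h(\Theta(k))\le-Q(k)$, so $\beta(v,i):=-h(v\otimes i)$ satisfies (5).

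Fix $Q_0\in\mathcal Q$. By continuity there are $c,r>0$ such that $Q_0(k)\ge-c$ whenever all voltages and currents in $k$ have norm at most $r$. Any bilinear $\beta$ satisfying (5) thus has $\beta(\pm v,i)\ge-c$ for $\|v\|,\|i\|\le r$. Its norm is therefore at most $c/r^2$.

It follows that the forms satisfying (5) make up a nonempty convex set, compact for pointwise convergence. If $\mathcal Q$ is invariant under delays, the commuting continuous affine maps $\beta\mapsto\beta(\sigma_t\cdot,\sigma_t\cdot)$ preserve this set. The Markov–Kakutani theorem gives a common fixed point. The operator that represents it commutes with delays, so it is a multiplier. □

**Lemma 1.** Let $M$ be an invertible multiplier. Let $\mathcal F_n$ be the set of causal Lipschitz operators $F$ on $L_2^n$ such that $MF$ is strongly monotone. Every $F\in\mathcal F_n$ has a Lipschitz inverse. If one member of $\mathcal F_n$ has a causal inverse, then all do. In particular, all do when $M=I$.

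*Proof.* A strongly monotone Lipschitz operator $G$ has a Lipschitz inverse, because $z\mapsto z-\eta(G(z)-r)$ is a contraction for small $\eta>0$. This proves the first claim.

The set $\mathcal F_n$ is convex. Along a segment $F_\theta$, $\theta\in[0,1]$, the inverses have a common Lipschitz constant. Hence, if $|\theta'-\theta|$ is below a fixed threshold, the map
$$
z\mapsto F_\theta^{-1}\big(r-(F_{\theta'}-F_\theta)(z)\big)
$$
is a contraction, with fixed point $F_{\theta'}^{-1}(r)$. If $F_\theta^{-1}$ is causal, the iterates from $z=0$ depend causally on $r$, and so does their limit. Finitely many such steps cover the segment. For $M=I$, the identity belongs to $\mathcal F_n$. □

***Proof of Theorem 3.***

*The bound (8), and (i) ⇒ (ii).* For each increment $\Delta w$ of each component, put
$$
Q_{\Delta w}(k):=\|\Delta w\|^2-\gamma^2\|\Delta w-k\|^2 .
$$
These functions are continuous, and their family is invariant under delays. By (3), the family is compatible with wiring exactly when $\gamma$ is a common bound. Theorem 2, with $k=\Delta w-\Delta u$, shows that this is equivalent to (8). Setting $\Delta u=0$ in (8) gives (7).

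*(ii) ⇒ (i).* For two solutions of a circuit, (4) gives $\langle\Delta v-\Delta a,M(\Delta i-\Delta b)\rangle=0$. Summing (7) over the components, we obtain
$$
\frac{\varepsilon}{1+\ell^2}\|\Delta w\|^2\le\langle\Delta v,M\Delta i\rangle\le\|M\|\Big(\|\Delta w\|\|\Delta u\|+\tfrac12\|\Delta u\|^2\Big).
$$
This bounds the gain independently of the circuit.

*(i) ⇒ (iii).* In a perturbed circuit, $\|\Delta w\|\le\gamma(\|\Delta u\|+\rho\|\Delta w\|)$. Choose $\rho$ with $\gamma\rho<1$.

*(iii) ⇒ (i).* Suppose that (i) fails, and fix $\rho>0$. We first construct one circuit, with increments $d_c$ and a Kirchhoff pair $k$, such that
$$
\|d_c-k_c\|<\rho\|d_c\|\quad\text{for every copy } c. \tag{A.4}
$$

For any $\eta>0$, some circuit has increments $d=(d_c)$ and a Kirchhoff pair $k$ with $\|d-k\|<\eta\|d\|$. Take a singular value decomposition
$$
\Theta(d)=\sum_{m=1}^{r}\mu_m\,y_m\otimes z_m,
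$$
with $\mu_m>0$ and orthonormal families $(y_m)$ and $(z_m)$. Since $\Theta(d)=\Theta(d)-\Theta(k)$, the triangle inequality for the nuclear norm gives $\sum_m\mu_m\le(\eta+\eta^2/2)\|d\|^2$.

For each sign vector $e\in\{\pm1\}^r$, put
$$
s_e:=\Big(\sum_me_m\sqrt{\mu_m}\,y_m,\;-\sum_me_m\sqrt{\mu_m}\,z_m\Big).
$$
Then $\sum_es_e=0$, $\sum_e\Theta(s_e)=-2^r\Theta(d)$, and $\|s_e\|^2=2\sum_m\mu_m$.

For each $c$ with $d_c\ne0$, obtain $k_{c,e}$ by adding $(\|d_c\|/\|d\|)\,s_e$ to the first port of $d_c$. It follows that
$$
\sum_{c,e}\Theta(k_{c,e})=0,\qquad\|d_c-k_{c,e}\|^2\le(2\eta+\eta^2)\|d_c\|^2 .
$$
Choose $\eta$ with $2\eta+\eta^2<\rho^2$. Theorem 1(b) then gives a new circuit that satisfies (A.4). From now on, $d$ and $k$ refer to that circuit.

Let $v,v'$ be the voltages of two trajectories whose difference is $d$. Let $P_n$ be the truncation to $[-R_n,R_n]$, with $R_n$ so large that
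$$
\|d_c-k_c\|<\rho\|P_nd_c\|\ \text{ for all } c,\qquad\|(I-P_n)d\|+\|(I-P_n)k\|\le2^{-n}.
$$
Given times $t_1<t_2<\cdots$, let $\Delta_n$ be the increment between the trajectories with voltages $\sum_{m\le n}\sigma_{t_m}v$ and $\sum_{m\le n}\sigma_{t_m}v'$, and let $\Delta_0:=0$. By (1), the times can be chosen inductively so that
$$
t_n-R_n>t_{n-1}+R_{n-1},\qquad\|\Delta_n-\Delta_{n-1}-\sigma_{t_n}d\|\le2^{-n}.
$$

Put $p_n:=\sigma_{t_n}P_nd$ and $q_n:=\sigma_{t_n}P_n(d-k)$, and define
$$
\Lambda_cz:=\sum_{n\ge1}\frac{\langle p_{n,c},z\rangle}{\|p_{n,c}\|^2}\;q_{n+1,c}.
$$
The time windows are disjoint and ordered, and $\|q_{n+1,c}\|\le\rho\|p_{n,c}\|$. Thus $\Lambda_c$ is causal and has norm at most $\rho$.

The signal $K_n:=\sum_{m\le n}\sigma_{t_m}k$ is a Kirchhoff pair. Up to errors bounded independently of $n$,
$$
\Delta_n=\sum_{m\le n}p_m,\qquad\Delta_n-K_n=\sum_{m\le n}q_m,\qquad\Lambda\Delta_n=\sum_{m\le n}q_{m+1}.
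$$
In the perturbed circuit, $\Delta_n$ is the difference of two solutions whose sources differ by $\Delta_n-K_n-\Lambda\Delta_n$. These source differences stay bounded, while $\|\Delta_n\|\to\infty$. Hence (iii) fails.

*Existence and causality.* From (7), $\varepsilon\|\Delta v\|\le\ell\|M^*\Delta v\|$ for all $\Delta v$. Thus $|m|\ge\varepsilon/\ell$ almost everywhere, and $M$ is invertible.

Let $E$ be the reduced incidence matrix of the circuit, with $n$ independent rows, and let $\mathbf Y:=\operatorname{diag}(Y_c)$. Then (2) is equivalent to
$$
F_a(\varphi):=E\,\mathbf Y(E^T\varphi+a)=Eb .
$$
By (7), $F_a\in\mathcal F_n$. Lemma 1 gives a unique solution.

Suppose that a component $Y\in\mathcal F_p$ has a causal inverse. Let $y(v)$ be the first entry of $Y(v,0,\dots,0)$, so that $y\in\mathcal F_1$. By Lemma 1 in $\mathcal F_p$, $\operatorname{diag}(y,\dots,y)$ has a causal inverse, and hence so has $y$. By Lemma 1 in $\mathcal F_n$, so has $F_a$.

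Finally, let $(a,b)$ and $(a',b')$ agree up to time $t$, with solutions $\varphi$ and $\varphi'$. Up to time $t$ we have $F_a(\varphi')=F_{a'}(\varphi')=Eb'=Eb=F_a(\varphi)$. Therefore $\varphi$ and $\varphi'$ agree up to time $t$. □

***Proof of Theorem 4.*** Write $\tilde Y:=N_2YN_1^{-1}$ for a filtered component.

(b) ⇒ (a). Starting from rest, (10) gives $\langle\delta\tilde v,\delta\tilde i\rangle\ge\varepsilon\|\delta\tilde v\|^2$ for inputs whose support is bounded below. By integration along segments and density, $\tilde Y$ is strongly monotone. Thus (7) holds with $M=N_1^*N_2$. By Lemma 1, $\tilde Y$ has a causal inverse, and hence so has $Y$. Theorem 3 gives (a).

(a) ⇒ (b). Theorem 3 provides a multiplier $M$ satisfying (6). All constants below are uniform over components and trajectories.

*High frequencies.* Along a trajectory, $G:=DY(v)=D+C\Phi B$, where $\Phi$ is the integral operator with kernel $\Phi(t,s)$, $t\ge s$. Put $A(t):=\partial_xf(x(t))$. The signal $z=\Phi r$ satisfies $\dot z=Az+r$, and the signal $z=\Phi^*r$ satisfies $-\dot z=A^Tz+r$. In both cases $\|\dot z\|$ is at most a constant times $\|r\|$.

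Let $H$ be the projection onto the frequencies $|\omega|>\Omega$. Then $\|H\Phi\|$ and $\|\Phi H\|$ are $O(1/\Omega)$. For $M_1:=M(I-H)+H$ and $z_0:=(I-H)z$, we get
$$
\langle z,M_1Gz\rangle=\langle z_0,MGz_0\rangle+\langle Hz,DHz\rangle+O(1/\Omega)\|z\|^2 .
$$
Since $D+D^T>0$, the multiplier $M_1$ satisfies (6) for large $\Omega$, with a new $\varepsilon$. Its symbol $m_1$ equals $1$ for $|\omega|>\Omega$.

*Smoothing.* Taking real parts, (6) extends to complex signals. Let $E_\nu$ be multiplication by $e^{j\nu t}$. The operator $E_{-\nu}M_1E_\nu$ has symbol $m_1(\cdot+\nu)$. The exponential bound on $\Phi(t,s)$ gives $\|E_{-\nu}GE_\nu-G\|=O(|\nu|)$. Hence, for some $\nu_0>0$, all symbols $m_1(\cdot+\nu)$ with $|\nu|\le\nu_0$ satisfy (6) with a common $\varepsilon$.

Their average over $[-\nu_0,\nu_0]$ also satisfies (6). It is continuous, conjugate symmetric, and equal to $1$ for large $|\omega|$. By Fejér's theorem, it is a uniform limit of real Laurent polynomials in $U(s):=(s-1)/(s+1)$, $s=j\omega$. Therefore (6) holds with a real-rational symbol.

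*Factorization.* As in the proof of Theorem 3, this symbol is bounded away from zero on the imaginary axis. Sorting its zeros and poles, we write it as $N_1(-s)N_2(s)U(s)^n$, with filters $N_1,N_2$ and an integer $n$. Then $U^n\tilde Y$ is strongly monotone and Lipschitz, and so is its inverse $\tilde Y^{-1}U^{-n}$. Applying (a) to a single component with all ports open shows that $Y^{-1}$, and hence $\tilde Y^{-1}$, is causal.

If $n>0$, then $U^n\tilde Y$ is causal. By Lemma 1, so is $\tilde Y^{-1}U^{-n}$, and hence so is $U^{-n}$. If $n<0$, then $\tilde Y^{-1}U^{-n}$ is causal, and the same argument makes $U^n$ causal. Both conclusions are false, because a negative power of $U$ has a pole at $s=1$. Thus $n=0$, and $\tilde Y$ is strongly monotone, with constant $\varepsilon_0$ say.

*Storage.* Let $\xi$ be reachable from $0$. Apply strong monotonicity along an input that first steers $0$ to $\xi$, with $\delta\tilde v$ supported in the subsequent interval $[0,T]$. This gives
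$$
\int_0^T\delta\tilde v^T\delta\tilde i\,d\tau\ge\varepsilon_0\int_0^T|\delta\tilde v|^2d\tau\quad\text{whenever }\delta\xi(0)=0 .
$$
Define
$$
S(\xi,\delta\xi):=\sup\int_0^T\Big(\varepsilon|\delta\xi(\tau)|^2+\varepsilon|\delta\tilde v|^2-\delta\tilde v^T\delta\tilde i\Big)d\tau ,
$$
where the supremum is over $T\ge0$ and all inputs $\tilde v,\delta\tilde v$ applied from $(\xi,\delta\xi)$.

The displacement dynamics is a cascade of uniformly exponentially stable linear systems with bounded coefficients. Split its response into free and forced parts, and let $r$ be the norm of $\delta\tilde v$ on $[0,T]$. For some constant $c$, the integral is at most
$$
\varepsilon c\,(|\delta\xi|^2+r^2)+c\,|\delta\xi|\,r-\varepsilon_0r^2 .
$$
For $\varepsilon c\le\varepsilon_0/2$, this gives $S\le c_2|\delta\xi|^2$. The choice $\delta\tilde v=0$, $T=1$ gives $S\ge c_1|\delta\xi|^2$, because the Jacobians are bounded.

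For fixed $T$ and $\tilde v$, the integral is a quadratic form in $(\delta\xi,\delta\tilde v)$ that is strongly concave in $\delta\tilde v$. Its maximum over $\delta\tilde v$ is a nonnegative quadratic form in $\delta\xi$. Thus $S(\xi,\cdot)^{1/2}$ is a supremum of seminorms, and the two bounds make it a norm. Inequality (10) follows by concatenating inputs in the definition of $S$. □

***Proof of Theorem 5.*** Let $M$ be given by Theorem 3, scaled so that $\|M\|=1$. Let $P$ be multiplication by the indicator of a measurable set of times.

For $x=Px$ and $y=(I-P)y$, the pair $(x+y,\kappa x+y)$ is an increment of $Y_\kappa$. Indeed, $x+y$ is the difference of two voltages that are nonnegative on the set and nonpositive outside it. With $\|x\|=1$ and $\|y\|=\sqrt\kappa$, (7) gives
$$
0\le\langle x+y,M(\kappa x+y)\rangle\le3\kappa+\kappa\langle y,Mx\rangle .
$$
Hence $\|(I-P)MP\|\le\theta:=3/\sqrt\kappa$. The same holds for the complementary set, so $\|MP-PM\|\le\theta$.

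Up to an additive constant, a function with values in $[-1,1]$ is the integral over $[-1,1]$ of the indicators of its superlevel sets. Applying this to $\cos\nu t$ and $\sin\nu t$ gives $\|ME_\nu-E_\nu M\|\le4\theta$. Equivalently, $\|m(\cdot+\nu)-m\|_\infty\le4\theta$ for every $\nu$. The essential range of $m$ therefore has diameter at most $4\theta$.

This range contains a point $\zeta$ of modulus one, together with $\bar\zeta$. Taking $P=0$ shows that $\operatorname{Re}\zeta\ge0$, so $|\zeta-1|\le|\zeta-\bar\zeta|\le4\theta$. Consequently $\|M-I\|\le8\theta$, and the first claim follows from (6).

For the second claim, let $\kappa\to\infty$, truncate $\delta v$ at time $t$, and use causality. □

## References

Burago, D. and Ivanov, S. (2004). Gaussian images of surfaces and ellipticity of surface area functionals. *Geometric and Functional Analysis*, 14.

Colgate, J.E. and Hogan, N. (1988). Robust control of dynamically interacting systems. *International Journal of Control*, 48.

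de Boor, C., Höllig, K., and Riemenschneider, S. (1993). *Box Splines*. Springer.

Dehn, M. (1903). Über Zerlegung von Rechtecken in Rechtecke. *Mathematische Annalen*, 57.

Desoer, C.A. and Vidyasagar, M. (1975). *Feedback Systems: Input-Output Properties*. Academic Press.

Forni, F. and Sepulchre, R. (2013). On differentially dissipative dynamical systems. *9th IFAC Symposium on Nonlinear Control Systems*. arXiv:1305.3456.

Forni, F., Sepulchre, R., and van der Schaft, A.J. (2013). On differential passivity of physical systems. arXiv:1309.2558.

Jokić, A. and Nakić, I. (2020). On structured Lyapunov functions and dissipativity in interconnected LTI systems. *IEEE Transactions on Automatic Control*, 65.

Khong, S.Z. and van der Schaft, A.J. (2018). The converse of the passivity and small-gain theorems for input-output maps. *Automatica*, 97. arXiv:1707.00148.

Megretski, A. and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42.

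Megretski, A. and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 3.

Penfield, P., Spence, R., and Duinker, S. (1970). *Tellegen's Theorem and Electrical Networks*. MIT Press.

Ringh, A., Mao, X., Chen, W., Qiu, L., and Khong, S.Z. (2022). Gain and phase type multipliers for feedback robustness. arXiv preprint.

Sepulchre, R., Chaffey, T., and Forni, F. (2022). On the incremental form of dissipativity. arXiv:2208.04879.

Shamma, J.S. (1994). Robust stability with time-varying structured uncertainty. *IEEE Transactions on Automatic Control*, 39.

van der Schaft, A.J. (2013). On differential passivity. *9th IFAC Symposium on Nonlinear Control Systems*.

Willems, J.C. (1972). Dissipative dynamical systems, Parts I and II. *Archive for Rational Mechanics and Analysis*, 45.
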